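\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Ebar}{\overline{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}

\title{Optimal Sample Complexity of Coincidence-Maximizing Customer Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customer groups that maximize peak-demand coincidence are fitted on a few hundred days of smart-meter data, although the fit assigns thousands of customers. We determine how many days are needed for such groups to perform well on unseen days. With $D$ independent days, $K$ groups, and $m$ intraday intervals, the expected largest difference between training and population coincidence, over all partitions, is $O(\kappa\sqrt{\log K\log(Km)/D})$. Here $\kappa$ measures how far customers' daily shares of peak demand can exceed fixed weights. The bound does not involve the number of customers, allows arbitrary dependence among them, and has no logarithmic factor in $D$. When $K$ is at most polynomial in $m$, we prove a matching lower bound for every fitting method. For bounded $\kappa$, order $\varepsilon^{-2}\log K\log m$ days are then necessary and sufficient for an $\varepsilon$-optimal partition, for all small $\varepsilon$. The upper bound also controls the average daily peak of every set of customers. It rests on a new maximal inequality for sums of maxima of linear forms.
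\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{P}{lanning} a distribution network requires knowing what fraction of their summed individual peaks a set of customers will draw at one time. The coincidence factor (CF) measures this fraction \cite{bary}. G\'alvez, Martos Venturini, and Mondrzak \cite{galvez} proposed forming customer groups by maximizing a peak-demand-weighted CF on smart-meter records. They proved the problem strongly NP-hard, gave a refinement heuristic, and observed that its groups keep their advantage on held-out days. The last finding needs an explanation. Their largest fit assigns 12,507 customers from nine months of data, or about 45 customers per observed day. Their study does not say when training coincidence can be trusted, or how long a record a utility needs.

Existing tools do not settle these questions. For $N$ customers, $K$ groups, and $m$ intervals per day, counting partitions gives accuracy $\varepsilon$ after order $\varepsilon^{-2}N\log K$ days. Vector contraction \cite{maurer} removes $N$ but makes the number of days linear in $m$. Covering arguments, as used in multi-instance and multiclass learning \cite{zhang,sabato,lei}, depend logarithmically on $m$ but lose powers of the logarithm of the sample size. The objective is also a segmentation problem \cite{kpr,alonsudakov}, and sampling its days resembles subsampling a dense constraint satisfaction problem or a free game. In that literature, the classical theorems for large alphabets carry an unspecified power of $1/\varepsilon$ \cite{bhhs,aim}, and the optimal $\varepsilon^{-2}$ was recently reached for fixed alphabets \cite{beiwu,bender}.

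We show that order $\varepsilon^{-2}\log K\log(Km)$ days suffice whenever no customer's daily share of peak demand is much larger than a fixed weight. No method can do better when $K$ is at most polynomial in $m$. This is the regime of practical interest: the experiments in \cite{galvez} use $K\le40$ and $m\in\{24,48,96\}$.

The proof treats the customer set that overfits the most as an unknown to be estimated, and reveals it gradually. Several ingredients come from earlier work. Chaining with mutual information is due to Asadi, Abbe, and Verd\'u \cite{aav}, and Liu \cite{liu} and Zadik \cite{zadik} characterize suprema through rate--distortion and Bayes risk. Charging prediction error to the entropy of a maximizer follows Russo and Van Roy \cite{russo}, and our low-dimensional approximation uses Maurey's empirical method \cite{pisier}. The new step is a refinement of the revelation process that makes its costs summable over infinitely many scales.

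Our contributions are the following:
\begin{enumerate}
\item We bound the difference between training and population coincidence uniformly over all partitions. The bound covers every fitting method and all group-size constraints.
\item We prove a matching minimax lower bound for $K$ polynomial in $m$ and every record length. In particular, the product of the two logarithms cannot be replaced by their sum.
\item We establish a maximal inequality for sums of maxima of linear forms over measures of bounded density, with no dependence on dimension and no logarithmic loss in sample size.
\end{enumerate}

Section~\ref{sec:model} states the model and results. Section~\ref{sec:upper} proves the maximal inequality, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} discusses implications and limitations.

\section{Coincidence on Unseen Days}
\label{sec:model}

\subsection{Objective and Sampling Model}

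We follow the notation of \cite{galvez}. Customer $i\le N$ has load $\ell_{i,d}(t)\ge0$ on day $d$ at interval $t\le m$, and daily peak $b_{i,d}=\max_t\ell_{i,d}(t)$. We assume $B_d=\sum_i b_{i,d}>0$. The load matrices of days $d=1,\ldots,D$ are independent draws from one unknown law. Within a day, dependence among customers and intervals is arbitrary.

For a set $S$ of customers, its normalized peak on day $d$ is
\begin{equation*}
F_d(S)=\frac1{B_d}\max_{t}\sum_{i\in S}\ell_{i,d}(t).
\end{equation*}
Let $\widehat F(S)=D^{-1}\sum_dF_d(S)$ and $F(S)=\E F_1(S)$. A partition $\cC=\{C_1,\ldots,C_K\}$ has training and population scores
\begin{equation*}
\widehat{\CF}(\cC)=\sum_{k}\widehat F(C_k),
\qquad
\CF(\cC)=\sum_{k}F(C_k).
\end{equation*}
The training score is the objective of \cite{galvez}. A partition is feasible if $|C_k|\ge L_k$ for prescribed $L_k\ge1$. Its \emph{regret} is the largest feasible population score minus its own.

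Fix any positive weights $w_i$ summing to one, write $w(S)=\sum_{i\in S}w_i$, and define
\begin{equation*}
\kappa_d=\max_i\frac{b_{i,d}}{w_iB_d},
\qquad
\kappa=(\E\kappa_1^2)^{1/2}.
\end{equation*}
For example, let $w$ be proportional to connection capacities. If $B_d$ is always at least a fraction $\beta$ of total capacity, then $\kappa\le1/\beta$. The weights enter only the analysis and need not be known during fitting.

Throughout, $K,m\ge2$ are integers, logarithms are natural unless indicated, and $C$ denotes absolute constants that may change between occurrences.

\subsection{Number of Days Required}

\begin{theorem}
\label{thm:upper}
For every $N$, $D$, and law of the daily loads,
\begin{equation}
\E\max_{S}\frac{|\widehat F(S)-F(S)|}{w(S)+1/K}
\le C\kappa\sqrt{\frac{\log K\,\log(Km)}{D}}.
\label{eq:sets}
\end{equation}
Consequently, over all partitions into at most $K$ groups,
\begin{equation}
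\E\max_{\cC}|\widehat{\CF}(\cC)-\CF(\cC)|
\le C\kappa\sqrt{\frac{\log K\,\log(Km)}{D}}.
\label{eq:partitions}
\end{equation}
\end{theorem}

Any training gain of one partition over another therefore carries over to the population score, up to an expected error of twice the right side of \eqref{eq:partitions}. The same quantity bounds the expected regret of a training optimum. Inequality \eqref{eq:sets} also applies to sets chosen after seeing the data, such as the customers of a proposed feeder.

\begin{theorem}
\label{thm:lower}
For every integer $A\ge1$ there is $c_A>0$ with the following property. Let $2\le K\le m^A$, $D\ge1$, and $L_k=1$ for all $k$. There is an $N$ such that every fitting method, randomized or not, has expected regret at least
\begin{equation*}
c_A\min\Big\{1,\sqrt{\log K\,\log m/D}\Big\}
\end{equation*}
under some law with uniform weights and $\kappa=1$.
\end{theorem}

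For $K\le m^A$ we have $\log(Km)\le(A+1)\log m$. Thus, for fixed $A$, bounded $\kappa$, and all sufficiently small $\varepsilon$, the number of days needed for expected regret $\varepsilon$, in the worst case over populations of all sizes, is
\begin{equation*}
\Theta\big(\varepsilon^{-2}\log K\,\log m\big).
\end{equation*}

\subsection{Reduction to a Maximal Inequality}

For a measure $\mu$ and a function $u$ on a finite set, write $\mu(u)=\sum_i\mu(i)u(i)$. Let $\sigma$ be uniform on $\{-1,1\}^D$.

\begin{theorem}
\label{thm:maximal}
Let $w$ be a probability measure on a finite set $\Omega$. For $d\le D$ and $t\le m$, let $a_{d,t}:\Omega\to[-c_d,c_d]$. Let $\mathcal M$ consist of the nonnegative measures $\mu\le Kw$ of total mass at most one. Then
\begin{equation}
\begin{aligned}
&\E\max_{\mu\in\mathcal M}\sum_{d}\sigma_d\max_t\mu(a_{d,t})\\
&\qquad\le C\Big(\log K\,\log(Km)\sum_dc_d^2\Big)^{1/2}.
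\end{aligned}
\label{eq:maximal}
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Take $a_{d,t}(i)=\ell_{i,d}(t)/(w_iB_d)$ and $c_d=\kappa_d$. The measure $\mu_S=w\mathbf 1_S/(w(S)+1/K)$ belongs to $\mathcal M$, and
\begin{equation*}
\max_t\mu_S(a_{d,t})=F_d(S)/(w(S)+1/K).
\end{equation*}
By symmetrization, each one-sided version of the left side of \eqref{eq:sets} is at most $2/D$ times the left side of \eqref{eq:maximal}, averaged over the days. Both one-sided maxima are nonnegative because $S$ may be empty, so their sum bounds the two-sided maximum. Since $\E(\sum_d\kappa_d^2)^{1/2}\le\kappa\sqrt D$, this gives \eqref{eq:sets}. Finally, $\sum_k(w(C_k)+1/K)\le2$ gives \eqref{eq:partitions}.
\end{IEEEproof}

Theorem~\ref{thm:maximal} is not specific to load data. Consider a two-player game with independent questions, $q$ answers per player, and payoffs in $[0,1]$. A strategy of one player is a measure of density at most $q$ on question--answer pairs, and the payoff of a best reply is a maximum of $q$ linear forms in it. Applying the theorem to each player in turn shows that $O(\varepsilon^{-2}\log^2q)$ sampled questions per player preserve the value to within $\varepsilon$ in expectation, with no restriction relating $\varepsilon$ and $q$.

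\section{Proof of the Maximal Inequality}
\label{sec:upper}

\subsection{Observation Schemes and Their Costs}

Let $\mu$, a function of $\sigma$, attain the maximum in \eqref{eq:maximal}. We begin by normalizing. Put the missing mass of $\mu$ on a new point where all $a_{d,t}$ vanish, and replace $w$ by its average with the unit mass at that point. Then replace $\mu$ by $(\mu+w)/2$ and $a_{d,t}$ by $2a_{d,t}-w(a_{d,t})$. The values $\mu(a_{d,t})$ are unchanged, and each $c_d$ at most triples. After rescaling and discarding null points, we may assume that $\mu$ is a probability measure with
\begin{equation}
0<w/2\le\mu\le2Kw,
\label{eq:density}
\end{equation}
and that $a_{d,t}=c_df_{d,t}$ with $|f_{d,t}|\le1$ and $\sum_dc_d^2=1$.

For a given day $d$, let $\tau$ be the first interval maximizing $\mu(f_{d,t})$. Write $f=f_{d,\tau}$ and $H=H_d=\mu(f)$. We usually suppress $d$ and write $\Ebar=\sum_dc_d^2\,\E$. The goal is to bound $\E\sum_d\sigma_dc_dH_d$.

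Let $\Delta(P,Q)=\sum_i(\sqrt{P(i)}-\sqrt{Q(i)})^2$. For probability measures, $\Delta$ is jointly convex, $\sqrt\Delta$ is a metric, and $\Delta(P,Q)\le\KL(P\|Q)$ \cite{pw}. By Cauchy--Schwarz, every function $u$ satisfies
\begin{align}
|P(u)-Q(u)|^2&\le2\Delta(P,Q)\,\big(P(u^2)+Q(u^2)\big),
\label{eq:hel1}\\
P(u^2)&\le2Q(u^2)+2\Delta(P,Q)\,\|u\|_\infty^2.
\label{eq:hel2}
\end{align}

An \emph{observation scheme} is a filtration $\cG_0\subseteq\cG_1\subseteq\cdots$ on a probability space carrying $\sigma$. Let $\cG_{-1}$ be trivial, and put
\begin{equation*}
n_j=8^j,\qquad
\nu_j=\E[\mu\mid\cG_j],\qquad
\nu_j^\tau=\E[\mu\mid\cG_j,\tau].
\end{equation*}
These measures also obey \eqref{eq:density}. The \emph{information}, \emph{peak-time}, and \emph{estimation} costs of the scheme are
\begin{align*}
\cI&=\sum\nolimits_{j\ge0}I(\sigma;\cG_j)/n_j,\\
\cA&=\sum\nolimits_{j\ge0}n_j\,\Ebar\,\Delta(\nu_j^\tau,\nu_j),\\
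\cU&=\sum\nolimits_{j\ge0}n_j\,\Ebar\big(H-\nu_j^\tau(f)\big)^2,
\end{align*}
where $I$ denotes mutual information. Note that $\nu_j^\tau(f)=\E[H\mid\cG_j,\tau]$.

\begin{proposition}
\label{prop:chain}
Every scheme with finite costs satisfies
\begin{equation*}
\E\sum\nolimits_d\sigma_dc_dH_d\le\sqrt{2\cI\,(1+8\cU+32\cA)}.
\end{equation*}
\end{proposition}

\begin{IEEEproof}
Since $\mu(f)\ge\mu(f_{d,t})$ for all $t$, conditioning gives $\nu_j^\tau(f)=\max_t\nu_j^\tau(f_{d,t})$. By \eqref{eq:hel1}, its squared distance from the $\cG_j$-measurable number $\max_t\nu_j(f_{d,t})$ is at most $4\Delta(\nu_j^\tau,\nu_j)$. Let $Z=(c_dH_d)_d$, $Z_j=\E[Z\mid\cG_j]$, and $v_j=\E\|Z-Z_j\|_2^2$. By orthogonality of conditional expectations, $\sum_jn_jv_j\le\cU+4\cA$. In particular, $Z_j\to Z$ in $L^2$.

For a bounded $\cG_j$-measurable vector $Y$ and $\theta>0$, the Donsker--Varadhan inequality \cite{pw}, applied conditionally on $\cG_j$, gives
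\begin{equation*}
\theta\,\E[\sigma\cdot Y]\le I(\sigma;\cG_j)+\theta^2\,\E\|Y\|_2^2/2.
\end{equation*}
Hence $\E[\sigma\cdot Y]\le(2I(\sigma;\cG_j)\,\E\|Y\|_2^2)^{1/2}$. Apply this to $Z_0$, whose norm is at most one, and to each $Z_{j+1}-Z_j$, whose mean squared norm is at most $v_j$. Summing and using Cauchy--Schwarz proves the claim.
\end{IEEEproof}

The main step is that any scheme can be refined.

\begin{proposition}
\label{prop:refine}
From any scheme with finite costs $\cI,\cA,\cU$ one can construct a scheme with costs
\begin{align}
\cI'&\le\cI/8+C\log K,\label{eq:I}\\
\cA'&\le\cA/4+2\log m,\label{eq:A}\\
\cU'&\le\cU/4+C\big(\cA+\log(Km)\big).\label{eq:U}
\end{align}
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:maximal}]
Start with the scheme in which every $\cG_j$, $j\ge0$, is generated by $\sigma$. It has $\cI\le D$ and $\cA=\cU=0$. Apply Proposition~\ref{prop:refine} repeatedly. All iterates have $\cA\le3\log m$ and $\cU\le C\log(Km)$, and after finitely many steps $\cI\le C\log K$. Proposition~\ref{prop:chain} now gives \eqref{eq:maximal}.
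\end{IEEEproof}

The rest of this section proves Proposition~\ref{prop:refine}.

\subsection{Construction of the Refined Scheme}

At stage $j$, the new scheme reveals the old field $\cG_{j-1}$ and then samples from the finer measure $\nu_{j+1}$. Plain sample averages would add a constant to $\cU'$ at every stage. To obtain a convergent sum, we also reveal accurate measurements of a few functions collected at earlier stages.

\emph{Increments.} Write
\begin{equation*}
\begin{gathered}
r=\nu_{j+1}/\nu_{j-1},\qquad
\delta_j=\KL(\nu_{j+1}\|\nu_{j-1}),\\
\chi_j=\nu_{j-1}\big((r-1)^2\big).
\end{gathered}
\end{equation*}
By \eqref{eq:density}, $r\le4K$. Since $(\nu_j)$ is a martingale, $\E\delta_j$ is the increase of $\E\KL(\nu_\cdot\|w)$ from $j-1$ to $j+1$. Likewise, $\E\chi_j$ is at most twice the increase of $\E\sum_i\nu_\cdot(i)^2/w(i)$. Therefore
\begin{equation}
\sum\nolimits_j\E\delta_j\le2\log(2K),
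\qquad
\sum\nolimits_j\E\chi_j\le8K.
\label{eq:budgets}
\end{equation}

\emph{Truncation.} For integers $1\le\rho<4K$, let $\psi_\rho(r)=r\rho^2/(\rho^2+r^2)$. For $\rho=4K$, let $\psi_\rho(r)=r$. Define a measure and a function on $\Omega$ by
\begin{equation*}
\lambda_\rho=\psi_\rho(r)\,\nu_{j-1}\le\nu_{j+1},
\qquad
x_\rho=\psi_\rho(r)-\psi_\rho(1).
\end{equation*}
On $[0,4K]$, the map $\psi_\rho$ is $1$-Lipschitz with values in $[0,\rho]$. Hence
\begin{equation}
|x_\rho|\le\rho,\qquad\nu_{j-1}(x_\rho^2)\le\chi_j.
\label{eq:x}
\end{equation}
The discarded mass $1-\lambda_\rho(\Omega)$ is zero for $\rho=4K$. Otherwise, splitting at $r=2$ and using $r\le C(r\log r-r+1)$ for $r\ge2$ gives
\begin{equation}
1-\lambda_\rho(\Omega)\le8/\rho^2+C\delta_j.
\label{eq:discarded}
\end{equation}

\emph{Observations.} Set $M=2m$ and $W=\lceil C_0\log(Km)\rceil$, where $C_0$ is a sufficiently large absolute constant. Stages $j=0,1,\ldots$ reveal the following items, in order. Each random choice uses fresh randomness, independent of $\sigma$ and the old scheme.

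\begin{enumerate}
\item \emph{Old information and copies.} Reveal $\cG_{j-1}$. For each integer $q\ge1$, also reveal a Poisson process $\Pi_{j,q}$ of copies $\omega$ of the pair $(\sigma,\nu_{j+1})$. Its intensity, relative to the conditional law of that pair given $\cG_{j-1}$, is $M^q(n_j\chi_j(\omega)+1)$. Let $V_{j,q}$ be the span of the functions $x_\rho(\omega)$ with $\omega\in\Pi_{j,q}$ and $\rho\le4K$. Then
\begin{equation}
\E\dim V_{j,q}\le4KM^q(n_j\E\chi_j+1).
\label{eq:dim}
\end{equation}

\item \emph{Tagged draws.} Reveal $n_j$ independent draws $i$ from $\nu_{j+1}$. Each has a tag equal to $2\log r(i)$ plus an independent standard logistic variable. Call a draw \emph{$\rho$-light} if $\rho=4K$ or its tag is at most $2\log\rho$. A draw equals $i$ and is $\rho$-light with probability $\lambda_\rho(i)$. Write $\widehat\lambda_\rho(u)$ for the sum of $u$ over the $\rho$-light draws, divided by $n_j$.

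\item \emph{Readings.} For each $q\ge1$ and $0\le g\le j-qW$, fix an $L^2(w)$-orthonormal basis of $V_{g,q}$. For each basis element $u$ and each $\rho\le4K$, reveal the stage-$j$ value $\lambda_\rho(u)$ plus independent centered Gaussian noise of variance $2^{g-j}/n_j$.

\item \emph{Plain draws.} Reveal $n_j$ further independent draws from $\nu_{j+1}$, one at a time.
\end{enumerate}

For each plain draw, consider its mutual information with $\tau$ given everything revealed before it, averaged over days with weights $c_d^2$. By the chain rule, these numbers sum to at most $\log m$ over all stages. Select the plain draw of stage $j$ for which the number is smallest, and call that number $\iota_j$. Then
\begin{equation}
\sum\nolimits_jn_j\iota_j\le\log m.
\label{eq:iota}
\end{equation}
Define $\cG_j'$ to be generated by everything revealed before the selected draw. It is determined by $\cG_{j+1}$ and the fresh randomness.

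\subsection{Information and Peak-Time Costs}

\begin{IEEEproof}[Proof of \eqref{eq:I}]
We bound $I(\sigma;\cG_j')$ by the chain rule, conditioning first on $\cG_{j-1}$ and on the copies through stage $j$. Together these carry information $I(\sigma;\cG_{j-1})$. Each remaining observation contributes at most the expected divergence between the law used to generate it and any reference law determined by what is already known.

At stage $j$, compare a plain draw with $\nu_{j-1}$, which costs $\E\delta_j$. Compare a tagged draw with $\nu_{j-1}$ and an unshifted logistic tag. The logistic log-density has first derivative at most $1$ and second derivative at most $1/2$ in absolute value. A shift by $s$ therefore costs at most $\min\{|s|,s^2/4\}$. Since
\begin{equation*}
r\min\{|\log r|,\log^2r\}\le C(r\log r-r+1),\qquad r>0,
\end{equation*}
a tagged draw costs at most $C\,\E\delta_j$.

For a reading, $\widehat\lambda_\rho(u)$ estimates $\lambda_\rho(u)$ with mean squared error at most $\nu_{j+1}(u^2)/n_j\le2K/n_j$. Compare the reading with a Gaussian of mean $\widehat\lambda_\rho(u)$ and variance $(2^{g-j}+2K)/n_j$. It costs at most $\frac12\log(1+2K\,2^{j-g})\le j-g$.

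Let $R_j$ be the total cost of the stage-$j$ readings. By \eqref{eq:budgets} and \eqref{eq:dim},
\begin{equation*}
\sum_j\frac{R_j}{n_j}
\le16K^2(8K+2)\sum_{q\ge1}M^q\sum_{k\ge qW}k\,8^{-k}\le1
\end{equation*}
when $C_0$ is large. We have shown that
\begin{equation*}
I(\sigma;\cG_j')\le I(\sigma;\cG_{j-1})+\sum\nolimits_{g\le j}(Cn_g\E\delta_g+R_g).
\end{equation*}
Divide by $n_j$, sum over $j$, and use \eqref{eq:budgets}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:A}]
By the tower property, the new conditional means are $\E[\nu_{j+1}\mid\cG_j']$ and $\E[\nu_{j+1}^\tau\mid\cG_j',\tau]$. Compare both with $\E[\nu_{j+1}\mid\cG_j',\tau]$, the law of the selected draw given $\cG_j'$ and $\tau$. Its expected $\Delta$-distance from the first is at most $\iota_j$, because $\Delta\le\KL$. Its expected $\Delta$-distance from the second is at most $\Ebar\Delta(\nu_{j+1}^\tau,\nu_{j+1})$, by joint convexity. The triangle inequality for $\sqrt\Delta$ and \eqref{eq:iota} give $\cA'\le2\cA/8+2\log m$.
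\end{IEEEproof}

\subsection{Estimation Cost}

\begin{IEEEproof}[Proof of \eqref{eq:U}]
By orthogonality and \eqref{eq:hel1},
\begin{equation*}
\sum\nolimits_jn_j\,\Ebar\big(H-\nu_{j+1}(f)\big)^2\le(\cU+4\cA)/8.
\end{equation*}
Conditional expectation minimizes squared error. It therefore suffices to find, for each day, $(\cG_j',\tau)$-measurable estimates $T_j$ with
\begin{equation}
\sum\nolimits_jn_j\,\Ebar\big(T_j-\nu_{j+1}(f)\big)^2\le C\big(\cA+\log(Km)\big).
\label{eq:target}
\end{equation}

Fix a day. Let $\cF_j$ be generated by $\cG_{j-1}$, $\tau$, and the copies of stages before $j$. These copies do not change the conditional law of $(\sigma,\nu_{j+1})$. At stage $j$, abbreviate
\begin{equation*}
n=n_j,\quad\nu=\nu_{j-1},\quad\nu^\tau=\nu_{j-1}^\tau,\quad
\bar\nu=\E[\nu_{j+1}\mid\cF_j].
\end{equation*}

\emph{Choice of truncation.} Define
\begin{equation*}
h_j=n\big(\Delta(\nu^\tau,\nu)+\Delta(\bar\nu,\nu)\big).
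\end{equation*}
Joint convexity gives $\E\Delta(\bar\nu,\nu^\tau)\le\E\Delta(\nu_{j+1},\nu_{j+1}^\tau)$. By the triangle inequality,
\begin{equation}
\sum\nolimits_j\Ebar h_j\le C(\cA+1).
\label{eq:h}
\end{equation}
If $h_j>1$, let $T_j$ be the average of $f$ over all tagged draws. Its conditional mean squared error is at most $1/n\le h_j/n$. If $h_j\le1$, call the stage \emph{active} and take
\begin{equation*}
\rho=\min\{4K,\lfloor h_j^{-1/2}\rfloor\},
\end{equation*}
with $\rho=4K$ when $h_j=0$. We then drop the subscript $\rho$. By \eqref{eq:discarded},
\begin{equation}
\rho^2h_j\le1,\qquad1-\lambda(\Omega)\le32h_j+C\delta_j.
\label{eq:rho}
\end{equation}

\emph{Tracks and residuals.} Let $p_j$ be the conditional probability, given $\cG_{j-1}$, of the realized value of $\tau$. Let $q_j$ be the least integer $q\ge1$ with $p_j\ge M^{-q}$. Assign an active stage $j$ to the \emph{track} $(q_j,\ j\bmod q_jW)$.

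For each possible value of $\tau$, stop when its conditional probability first falls below $\epsilon$. This shows that $\Prob(\inf_jp_j<\epsilon)\le m\epsilon$. The expected number of tracks ever used is thus at most
\begin{equation}
W+\sum\nolimits_{q\ge2}qW\,mM^{1-q}\le CW.
\label{eq:tracks}
\end{equation}

Each track keeps a residual function, initially $f$. At an active stage $j$, let $e=e_j$ be the current residual of its track, which is $\cF_j$-measurable. After the stage, it is replaced by $e-\widetilde\varphi_j/16$, for a function $\widetilde\varphi_j\in V_{j,q_j}$ defined below. Stages of one track are at least $q_jW$ apart. Hence every term of $f-e$ lies in a space covered by the stage-$j$ readings.

\emph{The estimate.} Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$, and let $\Sigma$ be the positive semidefinite operator $\Sigma u=\E[\langle x,u\rangle x\mid\cF_j]$. Define
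\begin{equation*}
\begin{gathered}
\varphi=n\Sigma(\mathrm{Id}+n\Sigma)^{-1}e,\\
\zeta=n\langle x,e-\varphi\rangle,\qquad y_j=\langle e,\varphi\rangle.
\end{gathered}
\end{equation*}
Since $\varphi=n\Sigma(e-\varphi)$,
\begin{equation}
\varphi=\E[\zeta x\mid\cF_j],\qquad
y_j=\nu(\varphi^2)+\E[\zeta^2\mid\cF_j]/n.
\label{eq:ridge}
\end{equation}
By \eqref{eq:x}, $\|\varphi\|_\infty^2\le\rho^2ny_j$. Then \eqref{eq:hel2} and \eqref{eq:rho} give
\begin{equation}
\nu^\tau(\varphi^2)\le4y_j,\qquad\bar\nu(\varphi^2)\le4y_j.
\label{eq:phi}
\end{equation}
At inactive stages, set $y_j=0$ and $e_j=\widetilde\varphi_j=0$.

At an active stage, decompose
\begin{equation*}
\nu_{j+1}(f)=(\nu_{j+1}-\lambda)(f)+\lambda(\varphi)+\lambda(e-\varphi)+\lambda(f-e).
\end{equation*}
Let $T_j$ be the sum of the following four estimates.
\begin{itemize}
\item For the first term, sum $f$ over the tagged draws that are not $\rho$-light and divide by $n$. The conditional mean squared error is at most $(1-\lambda(\Omega))/n$.
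\item For the second, use $\widehat\lambda(\varphi)$. Given $\cF_j$, the mean squared error is at most $\bar\nu(\varphi^2)/n\le4y_j/n$.
\item For the third, use $\psi(1)\,\nu(e-\varphi)$. The error is $\zeta/n$, with conditional mean square at most $y_j/n$.
\item For the fourth, expand each earlier $\widetilde\varphi_g$ of the track in its basis and use the readings. The noise variance is at most $n^{-1}\sum_{g<j}2^{g-j}w(\widetilde\varphi_g^2)$.
\end{itemize}
Since $w\le2\nu_{g-1}$, these bounds and \eqref{eq:rho} yield
\begin{equation}
\begin{aligned}
&\sum\nolimits_jn_j\,\E\big(T_j-\nu_{j+1}(f)\big)^2\\
&\qquad\le C\sum\nolimits_j\E\big[h_j+\delta_j+y_j+\nu_{j-1}(\widetilde\varphi_j^2)\big].
\end{aligned}
\label{eq:risk}
\end{equation}

\emph{Updating the residual.} We approximate the expectation $\varphi$ in \eqref{eq:ridge} by the copies. With $q=q_j$, put
\begin{equation*}
\widetilde\varphi_j=\sum_{\omega\in\Pi_{j,q}}\beta(\omega)x(\omega),\qquad
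\beta(\omega)=\frac{\mathbf 1\{\tau(\omega)=\tau\}\,\zeta(\omega)}{p_jM^q\,(n\chi_j(\omega)+1)},
\end{equation*}
where $\zeta(\omega)=n\langle x(\omega),e-\varphi\rangle$. The mean and variance of a Poisson sum are the integrals of the summand and of its square against the intensity. Conditionally on $\cF_j$, the mean of $\widetilde\varphi_j$ is therefore $\varphi$. Using $p_jM^q\ge1$, \eqref{eq:x}, and \eqref{eq:ridge}, we also get
\begin{equation*}
\E\big[\nu\big((\widetilde\varphi_j-\varphi)^2\big)\mid\cF_j\big]\le\E[\zeta^2\mid\cF_j]/n\le y_j.
\end{equation*}
Similarly, $\sum_\omega|\beta(\omega)|$ has conditional mean at most $\sqrt{ny_j}$ and conditional variance at most $ny_j$. Together with \eqref{eq:hel2} and \eqref{eq:rho}, this gives
\begin{equation}
\begin{gathered}
\E[\nu(\widetilde\varphi_j^2)\mid\cF_j]\le2y_j,\qquad
\E[\|\widetilde\varphi_j\|_\infty^2\mid\cF_j]\le2\rho^2ny_j,\\
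\E[\nu^\tau(\widetilde\varphi_j^2)\mid\cF_j]\le8y_j.
\end{gathered}
\label{eq:copies}
\end{equation}

Since $h_j\le1$, inequalities \eqref{eq:hel1} and \eqref{eq:phi} give
\begin{equation*}
|\nu^\tau(e\varphi)-y_j|\le\|e\|_\infty\sqrt{10y_j/n}\le y_j/2+5\|e\|_\infty^2/n.
\end{equation*}
Given $\cF_j$, the stage-$j$ copies are independent of $\mu$, whose mean is $\nu^\tau$. Expanding the square therefore shows that
\begin{equation}
\begin{aligned}
&\E\big[\mu(e^2)-\mu\big((e-\widetilde\varphi_j/16)^2\big)\mid\cF_j\big]\\
&\qquad\ge\frac{\nu^\tau(e\varphi)}8-\frac{8y_j}{256}
\ge\frac{y_j}{32}-\frac{\|e\|_\infty^2}{n}.
\end{aligned}
\label{eq:drop}
\end{equation}

\emph{Summation.} Along a track, the differences inside the expectation in \eqref{eq:drop} telescope to at most $\mu(f^2)\le1$. By \eqref{eq:tracks}, for every $J$,
\begin{equation}
\sum_{j\le J}\E y_j\le CW+32\sum_{j\le J}\frac{\E\|e_j\|_\infty^2}{n_j}.
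\label{eq:sum}
\end{equation}
All terms are finite, by induction from $y_j\le\|e_j\|_\infty^2$ and \eqref{eq:copies}. The residual $e_j$ involves only updates at least $W$ stages old, so Cauchy--Schwarz gives
\begin{equation*}
\|e_j\|_\infty^2\le2+2\sum\nolimits_{g\le j-W}2^{j-g}\|\widetilde\varphi_g\|_\infty^2.
\end{equation*}
By \eqref{eq:copies} and $\rho\le4K$, the last sum in \eqref{eq:sum} is at most
\begin{equation*}
3+64K^2\Big(\sum\nolimits_{k\ge W}4^{-k}\Big)\sum\nolimits_{g\le J}\E y_g.
\end{equation*}
For large $C_0$, the coefficient of $\sum_g\E y_g$ is at most $1/64$. That term can then be absorbed into the left side of \eqref{eq:sum}, so $\sum_j\E y_j\le CW$.

Insert this bound, \eqref{eq:budgets}, and \eqref{eq:copies} into \eqref{eq:risk}. Averaging over days and using \eqref{eq:h} proves \eqref{eq:target}.
\end{IEEEproof}

\section{A Matching Lower Bound}
\label{sec:lower}

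The hard instances let a group align its members on about $\log K$ binary features, each chosen from about $m$ candidates. A few candidates matter slightly more often than the rest, and a short record cannot identify them. Auxiliary notation in this section is independent of Section~\ref{sec:upper}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $m\ge m_0$, a large absolute constant. Put
\begin{equation*}
\begin{gathered}
K_0=\min\{K,\lfloor m^{1/10}\rfloor\},\qquad s=\lfloor\log_2K_0\rfloor,\\
P=\lfloor K/K_0\rfloor,\qquad M=\lfloor(m-1)/2\rfloor,\\
\gamma=\frac1{2A+1},\qquad
\alpha=\frac12\min\Big\{1,\sqrt{s\log M/D}\Big\}.
\end{gathered}
\end{equation*}
Since $K\le m^A$, we have $s\ge(\log K)/(CA)$. It suffices to prove expected regret of order at least $\gamma\alpha$. Splitting a group never lowers a score, so we may allow partitions with fewer than $K$ groups.

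\emph{Instance.} Choose $P$ distinct words $u\in\{1,\ldots,m\}^A$. The customers are the pairs $(u,x)$ with $x\in\{-1,1\}^{s\times M}$, and those sharing a word form a \emph{district}. There are two kinds of days.

With probability $1-\gamma$, the day is a \emph{sorting day}. A position $a\le A$ is drawn uniformly, and customer $(u,x)$ has load one at interval $u_a$ and zero elsewhere.

With probability $\gamma$, it is a \emph{feature day}. A block $j\le s$ is drawn uniformly, and each coordinate $v\le M$ is independently \emph{open} with probability $p_{j,v}$. For each $v$ and sign $b$, there is an interval at which the load is one if $v$ is open and $x_{j,v}=b$, and zero otherwise. At one further interval, every load is $3/4$. Any remaining interval has zero load.

On every day, all customers have the same peak, so $\kappa=1$. We choose the law at random. Each pair $(j,v)$ is independently \emph{good} with probability $\pi=M^{-3/4}$. Good pairs have $p_{j,v}=(1+\alpha)/2$, and the others have $p_{j,v}=1/2$.

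\emph{Reduction to pure partitions.} Call a partition \emph{pure} if each group lies in one district. Any partition can be made pure without lowering its score and without knowing $p$. To see this, give each group the word formed by its most frequent letter in each position. Let $\phi$ be the fraction of customers whose word differs from that of their group. The mean score on sorting days is at most $1-\phi/A$.

Remove those customers. At most $\phi P$ districts are left with no group, and we create one for each. While there are more than $K\ge P$ groups, merge two within one district; this happens at most $\phi P$ times. Finally, return each removed customer to a group of its own district. On feature days, the removal loses at most $\phi$, each merge loses at most $1/P$, and reinsertion loses nothing. On sorting days, the score becomes one. The net change is at least $(1-\gamma)\phi/A-2\gamma\phi=0$. We may therefore assume that the fitted partition $\cC$ is pure.

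\emph{Score of a pure partition.} Draw a group $k$ with probability proportional to its size, a uniform block $j$, and a uniform $z\in[3/4,1]$. Let $T$ be the set of $v$ for which more than a fraction $z$ of group $k$ share one value of $x_{j,v}$. The population score is a constant independent of the partition plus $\gamma G(\cC)/4$, where
\begin{equation*}
G(\cC)=1-\E_{k,j,z}\prod\nolimits_{v\in T}(1-p_{j,v}).
\end{equation*}
Partitioning each district by $(x_{1,1},\ldots,x_{s,1})$ uses at most $K$ groups and gives $G\ge1/2$.

Let district $u$ have $K_u$ groups, so that the average of $K_u$ is less than $2K_0$. Within a district the bits $x_{j,v}$ are independent. Their mutual informations with the group label therefore sum to at most $\log_2K_u$ bits. A coordinate in $T$ has entropy below $0.812$ bits within its group. Hence
\begin{equation}
\E_{k,j,z}|T|\le\frac{\log_2(2K_0)}{0.188\,s}\le16.
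\label{eq:T}
\end{equation}

\emph{A better partition.} Let $\Gamma$ be the largest value of $G$ over pure partitions, minus $G(\cC)$. Let $\eta$ be the probability, over $(k,j,z)$, that $T$ is nonempty and $(j,\min T)$ is good. Let $\xi$ indicate that some block has fewer than $32000K_0$ good coordinates. We claim that
\begin{equation}
\Gamma\ge\alpha\big[2^{-512}(1/8-\eta-\xi)-2^{-990}\big].
\label{eq:gap}
\end{equation}
This is immediate if $\xi=1$. It also holds if $T$ is nonempty with probability at most $1/4$, because then $\Gamma\ge1/4$. Otherwise, \eqref{eq:T} and Markov's inequality show that, with probability at least $1/8$, we have $1\le|T|\le256$ and the sampled district has $K_u\le32K_0$.

For fixed $(k,j)$, the sets $T$ are nested in $z$. Thus, in a district with $K_u\le32K_0$, the sets $T$ of size at most $1000$ together use at most $32000K_0$ coordinates of each block. Permute coordinates within blocks, separately in each such district, so that all these coordinates become good. This maps $\cC$ to another pure partition.

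Consider the effect on the product defining $G$. If $|T|\le1000$, it does not increase. If $|T|\le256$, the district was permuted, and $T$ contained a coordinate that was not good, it decreases by at least $(\alpha/2)4^{-255}\ge\alpha2^{-512}$. If $|T|>1000$, it increases by at most $\alpha|T|2^{-|T|}\le\alpha2^{-990}$. This proves \eqref{eq:gap}.

\emph{Good coordinates cannot be found.} Since $\pi M=M^{1/4}$ and $K_0\le m^{1/10}$, a Chernoff bound and a union bound over blocks give $\E\xi\to0$ as $m\to\infty$.

To bound $\E\eta$, fix $j$ and let $\widehat v=\min T$, with $\widehat v=0$ if $T$ is empty. This is a randomized function of the record. We may let the record include each day's kind, block, and open coordinates. Let $\Prob_v$ be its law given that $(j,v)$ is not good, and let $\Lambda_v$ be the likelihood ratio for $(j,v)$ being good. Then
\begin{equation*}
\E_v\Lambda_v^2=(1+\gamma\alpha^2/s)^D\le M^{1/4},\qquad\Prob_v\le2\Prob.
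\end{equation*}
By Cauchy--Schwarz, the probability that $(j,\widehat v)$ is good is
\begin{equation*}
\begin{aligned}
\pi\sum\nolimits_v\E_v\big[\Lambda_v\mathbf 1\{\widehat v=v\}\big]
&\le\pi M^{1/8}\sum\nolimits_v\sqrt{2\Prob(\widehat v=v)}\\
&\le\sqrt2\,M^{-1/8}.
\end{aligned}
\end{equation*}
For large $m_0$, \eqref{eq:gap} therefore gives $\E\Gamma\ge2^{-517}\alpha$. Regret is at least $\gamma\Gamma/4$, so some fixed choice of $p$ satisfies the theorem.

\emph{Bounded $m$.} If $m<m_0$, then $K<m_0^A$, and it suffices to prove regret $c_A/\sqrt D$. Take $K+1$ customers, each with load one at a uniformly chosen one of two intervals and zero elsewhere. Under one law, customers $1$ and $2$ choose the same interval with probability $(1+\alpha)/2$, where now $\alpha=1/(4\sqrt D)$. Under a second law, customers $1$ and $3$ do so. All other choices are independent.

A feasible partition merges exactly one pair, and a wrong pair has regret $\alpha/(2K+2)$. The two laws of the record have divergence at most $2\alpha^2D=1/8$. By Pinsker's inequality, every method selects a wrong pair with probability at least $3/8$ under one of them.
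\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

For bounded $\kappa$, the length of record needed for coincidence-maximizing clustering depends on the numbers of groups and intervals, and not on the number of customers. When $K$ is at most polynomial in $m$, it is of order $\varepsilon^{-2}\log K\log m$. This offers an explanation for the out-of-time performance reported in \cite{galvez}, and it shows that finer metering has only a logarithmic statistical price. The guarantee is uniform, so it also applies to balanced groups and to customer sets defined by network assets.

Several limitations remain. Days are assumed independent and identically distributed, which excludes serial dependence and seasonal drift between training and testing. The constants are not optimized, so the results give scaling laws and not numerical confidence intervals. We have not shown that the dependence on $\kappa$ is optimal. When $K$ is superpolynomial in $m$, Theorem~\ref{thm:upper} still holds, but we do not know whether $\log(Km)$ can be replaced by $\log m$.

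\begin{thebibliography}{99}

\bibitem{bary}
C.~Bary, ``Coincidence-factor relationships of electric-service-load characteristics,'' \emph{Trans. AIEE}, vol.~64, pp. 623--629, 1945.

\bibitem{galvez}
R.~H. G\'alvez, G.~Martos Venturini, and I.~Mondrzak, ``Coincidence-maximizing customer clustering using smart meter data,'' arXiv:2610.28178, 2026.

\bibitem{maurer}
A.~Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Proc. ALT}, 2016.

\bibitem{zhang}
T.~Zhang, ``Covering number bounds of certain regularized linear function classes,'' \emph{J. Mach. Learn. Res.}, vol.~2, pp. 527--550, 2002.

\bibitem{sabato}
S.~Sabato and N.~Tishby, ``Multi-instance learning with any hypothesis class,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.

\bibitem{lei}
Y.~Lei, \"U.~Dogan, D.-X. Zhou, and M.~Kloft, ``Data-dependent generalization bounds for multi-class classification,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, 2019.

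\bibitem{kpr}
J.~Kleinberg, C.~Papadimitriou, and P.~Raghavan, ``Segmentation problems,'' \emph{J. ACM}, vol.~51, no.~2, pp. 263--280, 2004.

\bibitem{alonsudakov}
N.~Alon and B.~Sudakov, ``On two segmentation problems,'' \emph{J. Algorithms}, vol.~33, pp. 173--184, 1999.

\bibitem{bhhs}
B.~Barak, M.~Hardt, T.~Holenstein, and D.~Steurer, ``Subsampling mathematical relaxations and average-case complexity,'' in \emph{Proc. SODA}, 2011, arXiv:0911.5526.

\bibitem{aim}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz, ``AM with multiple Merlins,'' in \emph{Proc. CCC}, 2014, arXiv:1401.6848.

\bibitem{beiwu}
X.~Bei and W.~Wu, ``The optimizer's windfall: Bounding hindsight gain under random restrictions,'' arXiv:2611.03468, 2026.

\bibitem{bender}
I.~Bender and R.~Krauthgamer, ``Optimal sample complexity for Max-Cut,'' arXiv:2611.03205, 2026.

\bibitem{aav}
A.~R. Asadi, E.~Abbe, and S.~Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' in \emph{Proc. NeurIPS}, 2018.

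\bibitem{liu}
J.~Liu, ``Simple and sharp generalization bounds via lifting,'' arXiv:2508.18682, 2025.

\bibitem{zadik}
I.~Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.

\bibitem{russo}
D.~Russo and B.~Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.

\bibitem{pisier}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, exp.~5, 1980--1981.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}. Cambridge Univ. Press, 2025.

\end{thebibliography}
\end{document}
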